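# POLYNOMIAL-SAMPLE LEARNING OF LATENT STATE DYNAMICS UNDER UNKNOWN NONLINEAR EMISSIONS NEEDS QUADRATICALLY MANY ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logged softmax policies can fix the coordinates of a latent linear-Gaussian system. With $d$ latent variables and $k$ actions, $E^\star=\lceil d/(k-1)\rceil$ environments identify the transition matrix through an unknown nonlinear emission. We show that this guarantee cannot be upgraded to polynomial sample complexity, which is governed by the larger threshold

$$E^\dagger=\left\lceil\frac{d(d-1)}{(k-1)(k-2)}\right\rceil,\qquad E^\dagger=\infty\ \text{ for }k=2.$$

We consider stable, well-conditioned dynamics and noiseless, smooth, bi-Lipschitz emissions into $\mathbb R^{3d}$ with distortion bounded by a sufficiently large polynomial in $d$. We prove three results. (i) With fewer than $E^\dagger$ environments, any softmax policies and any estimator need $e^{\Omega(d)}$ samples in the worst case. (ii) For $3\le k\le d+1$, polynomially many samples suffice with at most $16E^\dagger$ designed, nearly uniform policies. Exactly $E^\dagger$ suffice for $k=3$ and $d\ge5$, and for each larger $k$ and infinitely many $d$. (iii) Hard instances are not isolated. For fixed $k$ and polynomially bounded policy weights, polynomial-sample learning of even a random transition matrix needs $\Omega(d^2/\log^2 d)$ environments. The lower bounds come from a random emission that makes the observations uninformative until the sample is exponentially large.

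## 1 INTRODUCTION

Tutoring platforms, recommender systems and clinical protocols choose actions according to a state that the analyst never sees. Anonymous (2026) formalized this setting as the Latent Adaptive Selection Model (LASM) and observed that a logged policy supplies latent coordinates. A softmax policy over $k$ actions responds to at most $k-1$ latent directions. Once the directions of all environments span $\mathbb R^d$, the transition matrix $B$ is identified. This takes $E^\star=\lceil d/(k-1)\rceil$ environments.

That theorem allows an unknown nonlinear emission, but it concerns exact distributions. The accompanying solver treats the emission as linear. It is therefore natural to ask whether $E^\star$ environments suffice to *learn* $B$ from a reasonable sample when the emission is nonlinear.

They do not. Each environment labels different directions of the state, and only the shared emission ties these labels together. In high dimension, different environments almost never visit nearby states. We construct smooth emissions under which nothing can be learned from the observations until two visited states nearly coincide on a large block of coordinates.

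The learner is then left with the action logs. These reveal how one latent direction is correlated over time with another when a *single* policy responds to both. Policies must therefore cover pairs of directions. There are $\binom d2$ pairs, and one policy covers $\binom{k-1}2$ of them. The ratio gives $E^\dagger$, which is of order $(E^\star)^2$ for $3\le k\le d+1$.

Our contributions, under Assumptions 1–3 below, are:

- **A reduction to action logs.** A random emission of distortion $O(D^5)$, for any $D\le d/2$, hides the latent states for about $e^{D/2}/\sqrt d$ time steps (Lemma 2).
- **An exponential lower bound.** Below $E^\dagger$ environments and at distortion of order $d^5$, telling some system from its time reversal takes $e^{\Omega(d)}$ samples. With binary actions this holds for any number of environments (Theorem 1).
- **Local and average-case hardness.** When the noise starts in equilibrium, lower bounds hold in every ball of admissible transition matrices, with arbitrary action effects (Theorem 2).
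- **A matching upper bound.** Nearly uniform policies that satisfy a pair diversity condition give the parametric rate with polynomial constants. Block designs meet the condition with exactly $E^\dagger$ environments, for each $k\ge3$ and all large $d$ satisfying two divisibility conditions (Theorems 3 and 4).

## 2 RELATED WORK

**Identifiability from policies.** The closest work is Anonymous (2026), from which we take the model, the policy diversity condition and $E^\star$. Schur (2026) identifies latent actions from diverse demonstrators. Zhang et al. (2026) identify controlled linear-Gaussian dynamics under invertible nonlinear observations and bound the error in terms of population excess risk. We ask instead when the sample size can be polynomial in $d$.

**Finite-sample causal representation learning.** Acartürk et al. (2024), Lee et al. (2026) and Bi et al. (2026) give sample bounds for linear mixing. Lyu & Fu (2022) give upper bounds for contrastive nonlinear ICA that depend on the complexity of the function class. The nonlinear ICA lower bound of Jiang (2026) holds the mixing map fixed and is linear in $d$. Tsiamis & Pappas (2021) obtain exponential lower bounds for poorly excited linear systems, whereas our systems are excited in every direction. We know of no earlier result that locates a number of environments at which sample complexity falls from exponential to polynomial.

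**Sources of the techniques.** Randomizing a nuisance function to make covariates useless goes back at least to Robins & Ritov (1997). Scrambling maps underlie the non-identifiability examples of Hyvärinen & Pajunen (1999). Our emission combines Feistel rounds (Luby & Rackoff, 1988), known in machine learning as additive coupling layers (Dinh et al., 2014), with shifted grids from dimension theory (Ostrand, 1965). Reversibility of scalar stationary Gaussian processes is classical (Weiss, 1975). Our use of the Borsuk–Ulam theorem follows DeVore et al. (1989). Covering pairs of variables is the principle of split questionnaires (Raghunathan & Grizzle, 1995), and weak-signal moment methods are studied in general by Balanov et al. (2026).

## 3 PROBLEM FORMULATION

### 3.1 THE MODEL

Let $d\ge2$, $2\le k\le d+1$ and $r=k-1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $|\cdot|_\infty$ for the largest absolute entry. In environment $e$, a trajectory starts at $Z_1\sim\mathcal N(m,\Pi)$ and follows

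$$A_t\sim\tau^e(\cdot\mid Z_t),\qquad X_t=g(Z_t),\qquad Z_{t+1}=BZ_t+c_{A_t}+\epsilon_t, \tag{1}$$

with independent noise $\epsilon_t\sim\mathcal N(0,\Sigma)$. Put $C=[c_1,\dots,c_k]$. The parameter $\theta=(B,C,\Sigma,m,\Pi)$ and the emission $g$ are unknown and common to all environments.

**Assumption 1 (Well-Conditioned Dynamics).** Fix a constant $\kappa\ge6$ and let $\rho=1-1/\kappa$. The singular values of $B$ lie in $[1/\kappa,\rho]$, the eigenvalues of $\Sigma$ and $\Pi$ lie in $[1/\kappa,\kappa]$, and $|m|,|c_a|\le\kappa$. Call this compact parameter set $\Theta$.

**Assumption 2 (Bi-Lipschitz Emission).** The map $g:\mathbb R^d\to\mathbb R^{3d}$ is $C^\infty$ and satisfies $L^{-1}|z-z'|\le|g(z)-g(z')|\le L|z-z'|$. Call this class $\mathcal G_L$, and call $L$ its distortion.

Unspecified constants may depend on $\kappa$.

### 3.2 MULTI-ENVIRONMENT SETTING

**Assumption 3 (Logged Softmax Policies).** There are $E$ known policies $\tau^e(a\mid z)\propto\exp(w_a^{e\top}z+\beta_a^e)$.

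Let $W^e\in\mathbb R^{r\times d}$ have rows $(w_a^e-w_k^e)^\top$ for $a<k$. The policy depends on $z$ only through $W^ez$, and its action probabilities determine $W^ez$. *Policy diversity* is the condition $\bigcap_e\ker W^e=\{0\}$.

The data are independent trajectories of $(A_t,X_t)$. A *sampling plan* fixes their environments and lengths in advance. The sample size $n$ is the total number of time steps.

### 3.3 ESTIMATION TARGET

The identifiability theorem of Anonymous (2026) has a short direct proof in this class. We include it to show that our lower bounds apply to identifiable models.

**Proposition 1.** *Under Assumptions 1–3 and policy diversity, the laws of the observed trajectories determine $B$.*

*Proof.* Suppose that $(\theta,g)$ and $(\tilde\theta,\tilde g)$ give the same laws. Both emissions have closed image, equal to the support of $X_1$, so $\varphi=\tilde g^{-1}\circ g$ is a homeomorphism of $\mathbb R^d$. Comparing the laws of $A_1$ given $X_1$ and using continuity gives $\tau^e(\cdot\mid\varphi(z))=\tau^e(\cdot\mid z)$ for all $z,e$. Thus $W^e\varphi(z)=W^ez$, and diversity forces $\varphi(z)=z$. The two models therefore have the same $\mathbb E[Z_2\mid Z_1,A_1]$, which determines $B$. □

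**Definition 1 (Sample Complexity).** Let $n_L(E)$ be the least $n$ for which some $E$ softmax policies, some sampling plan and some estimator achieve $\|\hat B-B\|<1/8$ with probability at least $2/3$, for every $(\theta,g)\in\Theta\times\mathcal G_L$. Set $n_L(E)=\infty$ if there is no such $n$.

## 4 HARDNESS BELOW THE QUADRATIC THRESHOLD

### 4.1 REDUCTION TO ACTION LOGS

Let $Y_1=Z_1-m$ and $Y_{t+1}=BY_t+\epsilon_t$. This centered Gaussian process does not depend on the actions. Write $S_{tu}=\mathbb E[Y_tY_u^\top]$. For an action string $\mathbf a$, put

$$\mu_t(\mathbf a)=B^{t-1}m+\sum_{u<t}B^{t-1-u}c_{a_u}.$$

**Lemma 1.** *In environment $e$, the action string $\mathbf a=(a_1,\dots,a_T)$ has probability*

$$P^e_\theta(\mathbf a)=\mathbb E\prod_{t=1}^T\tau^e\big(a_t\mid\mu_t(\mathbf a)+Y_t\big).$$

*Proof.* Condition on $Y$. If the earlier actions agree with $\mathbf a$, then $Z_t=\mu_t(\mathbf a)+Y_t$. Multiply the conditional action probabilities and average over $Y$. □

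Let $P_\theta$ be the law of all actions in the data set. Throughout this section, $D$ is an integer with $1\le D\le d/2$, and

$$\varepsilon_n=3n^2d\,e^{-D}.$$

**Lemma 2 (Uninformative Emission).** *There is a constant $C_0$ such that the following holds for $L\ge C_0D^5$. There are a distribution $\pi$ on $\mathcal G_L$ and a distribution $\nu$ on $\mathbb R^{3d}$, depending only on $d,D,\kappa$, with this property. Draw one $g\sim\pi$ and use it in all environments. Then, for every $\theta\in\Theta$, all policies and every sampling plan, the law of the data is within total variation distance $\varepsilon_n$ of $P_\theta\otimes\nu^{\otimes n}$.*

*Proof sketch.* Wrap the state onto a torus and split its coordinates into pairs of blocks $(u,v)$. Add a random function of $v$ to $u$, then a random function of the new $u$ to $v$. We build smooth random functions whose values at separated points are exactly independent and uniform. Two sampled blocks fail to be separated with probability at most $e^{-D}$. Appendix A.1 gives the full proof. □

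### 4.2 TIME REVERSAL

If $C=0$, $m=0$, $\Pi=I$ and $\Sigma=I-BB^\top$, the latent process is stationary. Denote this parameter by $\theta_B$. Its time reversal is $\theta_{B^\top}$, in which every edge of the transition graph points the other way.

**Theorem 1 (Exponential Lower Bound).** *Let $L\ge C_0D^5$ and $E<E^\dagger$. For any $E$ softmax policies there is a matrix $B$ with $\|B-B^\top\|=1/4$ and $\theta_B,\theta_{B^\top}\in\Theta$ such that the following holds. For every sampling plan and estimator, some $B_*\in\{B,B^\top\}$ and $g\in\mathcal G_L$ satisfy*

$$\Pr_{\theta_{B_*},\,g}\big(\|\hat B-B_*\|<1/8\big)\le\tfrac12+\varepsilon_n.$$

*In particular, $n_L(E)\ge e^{D/2}/\sqrt{18d}$.*

*Proof.* Skew-symmetric $d\times d$ matrices form a space of dimension $\binom d2$. On this space, the equation $W^e\Delta W^{e\top}=0$ imposes at most $\binom r2$ linear conditions. Since $E\binom r2<\binom d2$, some skew-symmetric $\Delta$ with $\|\Delta\|=1$ satisfies it for every $e$.

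We need a matrix all of whose powers have skew part proportional to $\Delta$. In a suitable orthonormal basis, $\Delta$ is the direct sum of a possibly empty zero block and blocks $\Delta_i$ as below, with $0<\sigma_i\le1$. Let $H$ be the identity on the zero block and $H_i$ on the others:

$$\Delta_i=\begin{pmatrix}0&\sigma_i\\-\sigma_i&0\end{pmatrix},\qquad H_i=\begin{pmatrix}\sqrt{1+\sigma_i^2}&\sigma_i\\-\sigma_i&-\sqrt{1+\sigma_i^2}\end{pmatrix}.$$

Then $H^2=I$, $H-H^\top=2\Delta$ and $\|H\|\le1+\sqrt2$. Put $B=\frac12I+\frac18H$. Its singular values lie in $[0.19,0.81]$, so $\theta_B,\theta_{B^\top}\in\Theta$. Also $B-B^\top=\Delta/4$.

Every $B^j$ is a linear combination of $I$ and $H$, so $B^j-(B^\top)^j$ is a multiple of $\Delta$. Hence

$$W^eB^jW^{e\top}=W^e(B^\top)^jW^{e\top}\qquad\text{for all }e\text{ and }j\ge0. \tag{2}$$

The two sides are the autocovariances of the centered Gaussian process $W^eY_t$ under the two models. Lemma 1 gives $P_{\theta_B}=P_{\theta_{B^\top}}$.

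The events $\|\hat B-B\|<1/8$ and $\|\hat B-B^\top\|<1/8$ are disjoint, so one of them has probability at most $1/2$ under $P_{\theta_B}\otimes\nu^{\otimes n}$. Lemma 2 gives the stated bound on average over $g\sim\pi$, and hence for some $g$. Success probability $2/3$ requires $\varepsilon_n\ge1/6$, which is the last claim. □

**Remark 1.** Taking $D=\lfloor d/2\rfloor$ gives $n_L(E)\ge e^{\Omega(d)}$ at distortion $O(d^5)$. Taking $D=\lceil\log^2d\rceil$ gives $d^{\Omega(\log d)}$ at polylogarithmic distortion. For $k=2$, both sides of (2) are scalars and agree for every $B$. With binary actions, therefore, *every* nonsymmetric $B$ with $\theta_B\in\Theta$ is hard to tell from $B^\top$.

### 4.3 LOCAL AND AVERAGE-CASE HARDNESS

The pair in Theorem 1 has two distinct eigenvalues, has no action effects, and is chosen after the policies. None of these features is needed for a nearly quadratic bound.

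Fix any $C,m,\Pi$ and put $\theta(B)=(B,C,\Pi-B\Pi B^\top,m,\Pi)$, so that $Y$ is stationary. Let $\mathcal B=\{B:\|B-B_0\|\le\delta\}$, with $\delta>0$, be any ball on which $\theta(B)\in\Theta$. One example is $B_0=I/2$, $\Pi=I$ and $\delta=1/4$. Define

$$M=E(k-1)^2+d(k+1),\qquad R=\max\{1,\max_e\|W^e\|\}.$$

**Theorem 2 (Hardness in Every Ball).** *Let $L\ge C_0D^5$. For any softmax policies, sampling plan and estimator:*

*(a) Some $B\in\mathcal B$ and $g\in\mathcal G_L$ satisfy*

$$\Pr_{\theta(B),\,g}\big(\|\hat B-B\|<\delta\big)\le\tfrac12+\varepsilon_n+8\kappa^2nR^3\sqrt d\;e^{-d^2/(\kappa M)}.$$

*(b) If $B$ is uniform on $\mathcal B$ and $g\sim\pi$ is independent of $B$, then for a constant $C_1$,*

$$\Pr\big(\|\hat B-B\|\le\delta/2\big)\le\varepsilon_n+2^{-d^2}\exp\big(C_1M\log^2(ndR)\big).$$

*Proof.* See Appendix A.2. □

Take $D=\lfloor d/2\rfloor$, fixed $k$, and $R$ polynomial in $d$. At $E=E^\star$ we have $M<3dk$. By (a), improving on the worst-case error of the trivial estimate $B_0$ then takes $e^{\Omega(d)}$ samples. By (b), halving that error for a random $B$ with polynomially many samples takes $E=\Omega(d^2/\log^2d)$. The distribution in (b) does not depend on the policies, so randomizing them does not help.

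## 5 LEARNABILITY FROM QUADRATICALLY MANY ENVIRONMENTS

### 5.1 PAIR DIVERSITY

Two actions in a trajectory can be correlated for two reasons. The states that selected them are correlated, and the first action moves the state that selects the second. The next condition separates these contributions.

Let $s_1,\dots,s_k\in\mathbb R^r$ be the vertices of a regular simplex, normalized so that

$$\frac1k\sum_as_a=0,\qquad\frac1k\sum_as_as_a^\top=I_r. \tag{3}$$

Given $U_e\in\mathbb R^{r\times d}$ with $\|U_e\|\le1$ and a strength $\eta>0$, consider the policies

$$\tau^e(a\mid z)\propto\exp(\eta\,s_a^\top U_ez). \tag{4}$$

**Definition 2 (Pair Diversity).** The matrices $U_1,\dots,U_E$ are *pair diverse* with margin $\gamma\in(0,1]$ if, for all $G\in\mathbb R^{d\times r}$ and $\Gamma\in\mathbb R^{d\times d}$,

$$\max_e\|U_eG+U_e\Gamma U_e^\top\|\ge\gamma\max\{\|G\|,\|\Gamma\|\}.$$

Here $G$ stands for an action effect and $\Gamma$ for a lagged covariance. Taking $\Gamma=0$ shows that pair diversity implies policy diversity. Taking $G=0$ and $\Gamma$ skew-symmetric shows that it requires $E\ge E^\dagger$.

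### 5.2 STABLE RECOVERY VIA PAIR DIVERSITY

**Theorem 3 (Stability).** *There is $K\ge1$, polynomial in $k$ and independent of $d$ and $E$, with the following property. If the $U_e$ are pair diverse with margin $\gamma$ and $0<\eta\le\gamma^2/K$, then under the policies (4), all $\theta,\theta'\in\Theta$ satisfy*

$$\|B-B'\|\le\frac K{\gamma\eta^2}\,\max_e\max_{\mathbf a\in[k]^3}\big|P_\theta^e(\mathbf a)-P_{\theta'}^e(\mathbf a)\big|.$$

*Proof.* See Appendix A.3. □

The inequality has no additive error term. One fixed set of policies therefore serves for every target accuracy.

### 5.3 MINIMUM NUMBER OF ENVIRONMENTS

**Theorem 4 (Tightness).** *Let $3\le k\le d+1$. Pair diversity with margin $1/(2d)$ can be achieved with*

1. *$E=E^\dagger=\binom d2$, if $k=3$ and $d\ge5$;*
2. *$E=E^\dagger$, if $d\ge d_0(k)$, $r-1$ divides $d-1$, and $r(r-1)$ divides $d(d-1)$;*
3. *$E\le E^\dagger+3d$, if $d\ge d_0(k)$;*
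4. *$E\le16E^\dagger$, always.*

*Here $d_0(k)$ depends only on $k$. In each case, for $0<\epsilon<1$, a sample of size $\mathrm{poly}(k)\,d^{12}\epsilon^{-2}\log d$ suffices to estimate $B$ within $\epsilon$ with probability $2/3$, for every $\theta\in\Theta$ and every emission.*

*Proof.* See Appendix A.4. □

For $k=3$, $d\ge5$ and $L\ge C_0d^5$, Theorems 1 and 4 give

$$n_L\Big(\tbinom d2-1\Big)\ge e^{\Omega(d)},\qquad n_L\Big(\tbinom d2\Big)\le d^{O(1)}.$$

One additional environment thus separates exponential from polynomial sample complexity, although $\lceil d/2\rceil$ environments already identify $B$.

## 6 THE ESTIMATOR

The estimator behind Theorem 4 uses only the actions.

**Algorithm 1** Minimum distance on action triples

**Require:** $N$ trajectories of length three from each environment, under the policies (4).

1. Compute the empirical frequency $\hat P^e(\mathbf a)$ of each $\mathbf a\in[k]^3$.
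2. Choose $\hat\theta\in\Theta$ minimizing $\max_{e,\mathbf a}|P^e_{\hat\theta}(\mathbf a)-\hat P^e(\mathbf a)|$.
3. **return** the transition matrix $\hat B$ of $\hat\theta$.

**Proposition 2.** *Under the conditions of Theorem 3, with probability at least $1-\alpha$,*

$$\|\hat B-B\|\le\frac K{\gamma\eta^2}\sqrt{\frac{2\log(2Ek^3/\alpha)}N}.$$

*Proof.* A minimizer exists by compactness and continuity. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ every frequency is within $\zeta=\sqrt{\log(2Ek^3/\alpha)/(2N)}$ of its mean. On that event, $P^e_{\hat\theta}$ and $P^e_\theta$ differ by at most $2\zeta$ in every entry. Apply Theorem 3. □

## 7 CONCLUSION

Under unknown nonlinear emissions of polynomial distortion, LASM has two environment thresholds. Policies that cover all latent directions identify the dynamics. Learning them from polynomially many samples requires policies that cover all pairs of directions, which no number of binary softmax policies can do.

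Our lower bounds need the distortion to grow with $d$, and they do not apply to linear emissions. Our upper bound needs designed, nearly uniform policies. We have not optimized its exponent, and we make no claim about running time. We leave open the case of bounded distortion, and whether exactly $E^\dagger$ environments suffice for all large $d$ when $k\ge4$.

## A APPENDIX

We use the Gaussian interpolation identity (cf. Price, 1958). Let $F$ be smooth and bounded, with bounded derivatives. Let $V_\lambda\sim\mathcal N(v+\lambda\bar v,\,Q+\lambda\bar Q)$ for $\lambda\in[0,1]$, where $Q$ and $Q+\bar Q$ are positive semidefinite. Then

$$\frac{d}{d\lambda}\mathbb EF(V_\lambda)=\langle\mathbb E\nabla F(V_\lambda),\bar v\rangle+\tfrac12\langle\mathbb E\nabla^2F(V_\lambda),\bar Q\rangle. \tag{5}$$

When two models are compared, a bar denotes the difference between their values of a quantity.

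### A.1 PROOF OF LEMMA 2

Set $\ell=\lceil\kappa^2+\kappa\sqrt{2D}\rceil$, $h=1/\lceil3\sqrt\kappa\rceil$ and $\mathbb T=\mathbb R/8\ell\mathbb Z$. Call two points of $\mathbb T^b$ *separated* if they are at distance at least $h$ in some coordinate.

**Step 1: a smooth random function.** For $b,b'\in[D,2D]$, we construct a random smooth map $f:\mathbb T^b\to\mathbb T^{b'}$ with two properties:

- it is always $O(D^{5/2})$-Lipschitz;
- its values at any fixed pairwise separated points are independent and uniform.

For $j=0,\dots,b$, let grid $j$ partition $\mathbb T^b$ into half-open cubes of side $h$, with corners in $\frac{jh}{b+1}\mathbf 1+h\mathbb Z^b$. Let $Q_j(v)$ be the cube of grid $j$ that contains $v$.

Choose a smooth $h$-periodic $\chi:\mathbb R\to[0,1]$ that vanishes near $h\mathbb Z$, equals $1$ at distance at least $h/(2b+2)$ from $h\mathbb Z$, and has $|\chi'|\le4(b+1)/h$. Give each cube $Q$ of each grid $j$ an independent key $\xi_{j,Q}$, uniform on $[0,8\ell)^{b'}$. Define

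$$\chi_j(v)=\prod_{i=1}^b\chi\Big(v_i-\frac{jh}{b+1}\Big),\qquad f(v)=\sum_{j=0}^b\chi_j(v)\,\xi_{j,Q_j(v)}\pmod{8\ell}.$$

The map $f$ is smooth because $\chi_j$ vanishes near the cube boundaries of grid $j$.

For each coordinate $i$, at most one $j$ puts $v_i-jh/(b+1)$ at distance less than $h/(2b+2)$ from $h\mathbb Z$. So at most one term contributes to $\partial_if$, and

$$|\partial_if|\le\frac{4(b+1)}h\cdot8\ell\sqrt{b'}=O(D^2).$$

The Jacobian therefore has norm $O(D^{5/2})$, which is the first property.

There are $b$ coordinates and $b+1$ grids, so every $v$ has some $j$ with $\chi_j(v)=1$. Conditioning on all keys other than $\xi_{j,Q_j(v)}$ shows that $f(v)$ is uniform. Separated points lie in different cubes of every grid, so their values use disjoint sets of keys. This gives the second property.

**Step 2: the emission.** Choose a smooth $\omega:\mathbb R\to\mathbb R$ that vanishes on $[-\ell,\ell]$, has $0\le\omega'\le1$, and has $\omega'=1$ outside $[-2\ell,2\ell]$. The map

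$$x\mapsto(x\bmod8\ell,\ \omega(x))\in\mathbb T\times\mathbb R$$

is $3$-bi-Lipschitz. The upper bound is clear. For the lower bound, the first components are at distance at least $|x-x'|/3$ when $|x-x'|\le6\ell$. Otherwise the second components differ by at least $|x-x'|-4\ell\ge|x-x'|/3$.

Apply this map to each coordinate of $z$. Divide the $d$ torus coordinates into $2\lfloor d/(2D)\rfloor$ blocks of nearly equal size, so that all sizes lie in $[D,2D]$. Pair up the blocks. On each pair $(u,v)$, use fresh independent functions $f_1,f_2$ from Step 1 to set

$$u'=u+f_1(v),\qquad v'=v+f_2(u').$$

Each round is inverted by subtraction, and different pairs use disjoint coordinates. The resulting diffeomorphism of $\mathbb T^d$ and its inverse are therefore $O(D^5)$-Lipschitz.

Finally, embed each copy of $\mathbb T$ in $\mathbb R^2$ as a round circle of length $8\ell$, which changes distances by a factor of at most $\pi/2$. Keep the $d$ coordinates $\omega(z_i)$ unchanged. This defines a random $g\in\mathcal G_{C_0D^5}$, and $\pi$ is its law. Let $\nu$ be the uniform law on the product of the circles, with the remaining $d$ coordinates zero.

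**Step 3: the law of the data.** The policies act on $Z_t$, so the states and actions are independent of $g$. Assumption 1 gives $|\mu_t|\le\kappa^2$ and $S_{tt}\preceq\kappa^2I$. By a Gaussian tail bound, all $n$ states lie in $[-\ell,\ell]^d$ except with probability $2nde^{-D}$. Inside this box, $\omega$ vanishes and torus distances equal Euclidean distances.

Generate the trajectories one after another. Given everything generated before it, each state is Gaussian with covariance at least $I/\kappa$. Fix a block of size $b$ and an earlier state. The probability that the two states are within $h$ in every coordinate of the block is at most

$$\big(2h\sqrt{\kappa/(2\pi)}\big)^b\le e^{-D}.$$

There are at most $d/2$ pairs of blocks. So, outside a further event of probability $\frac d2\binom n2e^{-D}$, the $n$ values of every $v$-block are pairwise separated.

Condition on states and actions with these properties, and consider one pair of blocks. By Step 1, the $n$ values of $u'$ are independent and uniform. They are pairwise separated except with probability $\binom n2(h/4\ell)^D\le\binom n2e^{-D}$. When they are separated, the $n$ values of $v'$ are independent and uniform given $f_1$. The outputs of this pair are thus within total variation distance $\binom n2e^{-D}$ of uniform.

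Different pairs have independent keys. Adding the errors gives $2nde^{-D}+d\binom n2e^{-D}\le\varepsilon_n$. □

### A.2 PROOF OF THEOREM 2

For $j\ge1$, collect the lag-$j$ quantities

$$\psi_j(B)=\big((W^eB^j\Pi W^{e\top})_{e\le E},\ B^jC,\ B^jm\big)\in\mathbb R^M.$$

They satisfy $|\psi_j(B)|_\infty\le\kappa R^2\rho^j$ on $\mathcal B$. For $B,B'\in\mathcal B$ and $J\ge0$, it follows that

$$\sum_{j>J}|\bar\psi_j|_\infty\le2\kappa^2R^2\rho^{J+1}. \tag{6}$$

**A likelihood bound.** Put $\Lambda=8nR\sqrt d$. We claim that, for every outcome of the action logs,

$$\big|\log P_{\theta(B)}-\log P_{\theta(B')}\big|\le\Lambda\sum_{j\ge1}|\bar\psi_j|_\infty. \tag{7}$$

Consider one trajectory of length $T$ in environment $e$, with actions $\mathbf a$. By Lemma 1, its probability is $\mathbb EF(y_1,\dots,y_T)$, where $y_t=W^e(\mu_t+Y_t)$ and $F$ is a product of $T$ softmax probabilities.

The gradient and the Hessian of a log-softmax each have entrywise $\ell_1$ norm at most $2$. So each time block of $\nabla F$ has $\ell_1$ norm at most $2F$, and each block of $\nabla^2F$ has $\ell_1$ norm at most $6F$. Divide (5) by $\mathbb EF(V_\lambda)$ and integrate. The two log-probabilities differ by at most

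$$2\sum_t|W^e\bar\mu_t|_\infty+3\sum_{t,u}|W^e\bar S_{tu}W^{e\top}|_\infty.$$

Here $S_{tu}=B^{t-u}\Pi$ for $t\ge u$, and both models share $C,m,\Pi$. Each power of $B$ occurs at most once in $\mu_t$. The display is therefore at most $T(2R\sqrt d+6)\sum_{j\ge1}|\bar\psi_j|_\infty$. Summing over trajectories proves (7).

**Part (a).** Let $J=\lfloor(d^2-1)/M\rfloor$ and $\Psi=(\psi_1,\dots,\psi_J)$. The set $\{\Xi:\|\Xi\|=\delta\}$ is a symmetric sphere of dimension $d^2-1\ge JM$. By the Borsuk–Ulam theorem, it contains a point with $\Psi(B_0+\Xi)=\Psi(B_0-\Xi)$. If $J=0$, any point will do.

Since $J+1\ge d^2/M$, inequalities (6) and (7) bound the absolute log-likelihood ratio of these two action laws by

$$16\kappa^2nR^3\sqrt d\;e^{-d^2/(\kappa M)}.$$

The same number bounds their total variation distance. The two matrices are $2\delta$ apart, so their success events are disjoint. Under the laws $P_\theta\otimes\nu^{\otimes n}$, the two success probabilities therefore sum to at most one plus this distance. Take the smaller one and apply Lemma 2.

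**Part (b).** Now let $J=\lceil\kappa\log(4\kappa^2R^2\Lambda)\rceil$. By (6), the lags beyond $J$ contribute at most $1/2$ to (7). Partition $[-\kappa R^2,\kappa R^2]^{JM}$ into cubes of side at most $1/(2J\Lambda)$. This can be done with

$$q\le(4\kappa R^2J\Lambda+1)^{JM}=\exp\big(O(M\log^2(ndR))\big)$$

cubes.

For each cube that meets $\Psi(\mathcal B)$, choose $B_i\in\mathcal B$ mapped into it, and put $Q_i=P_{\theta(B_i)}\otimes\nu^{\otimes n}$. Two matrices mapped into the same cube make the right side of (7) at most $1$. Hence $P_{\theta(B)}\otimes\nu^{\otimes n}\le3\sum_iQ_i$ for every $B\in\mathcal B$.

For any fixed value of $\hat B$, the matrices within $\delta/2$ of it occupy at most a fraction $2^{-d^2}$ of the volume of $\mathcal B$. By Fubini's theorem, the average success probability under $P_{\theta(B)}\otimes\nu^{\otimes n}$ is at most $3q\,2^{-d^2}$. Lemma 2 adds $\varepsilon_n$. □

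### A.3 PROOF OF THEOREM 3

In this proof, $\lesssim$ and $O(\cdot)$ hide factors that are polynomial in $k$ and otherwise depend only on $\kappa$. Time indices range over $\{1,2,3\}$. Define

$$\zeta=\max_{e,\mathbf a}|\bar P^e(\mathbf a)|,\qquad x=\max_{t,\mathbf a}|\bar\mu_t(\mathbf a)|,\qquad y=\max_{t>u}\|\bar S_{tu}\|.$$

**Step 1: lagged covariances control $B$.** Both models satisfy

$$S_{31}=BS_{21},\quad S_{21}=BS_{11},\quad S_{32}=BS_{22},\quad S_{33}=S_{22}+B(S_{22}-S_{11})B^\top.$$

All these matrices have bounded norm, and $\|B^{-1}\|\le\kappa$ and $\|S_{21}^{-1}\|\le\kappa^2$. The first identity gives $\bar B=(\bar S_{31}-B'\bar S_{21})S_{21}^{-1}$. Taking differences in the other three then bounds $\bar S_{11}$, $\bar S_{22}$ and $\bar S_{33}$ in turn. Thus

$$\|\bar B\|\lesssim y,\qquad\max_{t,u}\|\bar S_{tu}\|\lesssim y. \tag{8}$$

**Step 2: expanding the difference of the laws.** For $v\in\mathbb R^r$, let

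$$q_a(v)=\frac{k\exp(s_a^\top v)}{\sum_{a'}\exp(s_{a'}^\top v)}.$$

By (3), $q_a(0)=1$, $\nabla q_a(0)=s_a$ and $\nabla^2q_a(0)=s_as_a^\top-I$. Fix $e$ and $\mathbf a$, and let $F(v_1,v_2,v_3)=\prod_tq_{a_t}(v_t)$. Its derivatives of order at most three are $O(1)$ everywhere.

By Lemma 1, $k^3P^e_\theta(\mathbf a)=\mathbb EF(V)$, where $V$ has blocks $\eta U_e(\mu_t(\mathbf a)+Y_t)$. Interpolate between the two models as in (5). The vector $V_\lambda$ has dimension $3r$, and its mean and covariance have norms $O(\eta)$ and $O(\eta^2)$. Hence $\mathbb E|V_\lambda|\lesssim\eta$, and

$$\mathbb E\nabla F(V_\lambda)=\nabla F(0)+O(\eta),\qquad\mathbb E\nabla^2F(V_\lambda)=\nabla^2F(0)+O(\eta).$$

The means of $V$ in the two models differ by $O(\eta x)$. By (8), the covariances differ by $O(\eta^2y)$. Integrating (5) gives

$$\begin{aligned}k^3\bar P^e(\mathbf a)={}&\eta\sum_ts_{a_t}^\top U_e\bar\mu_t(\mathbf a)+\eta^2\sum_{t>u}s_{a_t}^\top U_e\bar S_{tu}U_e^\top s_{a_u}\\&+\frac{\eta^2}2\sum_t\big\langle s_{a_t}s_{a_t}^\top-I,\ U_e\bar S_{tt}U_e^\top\big\rangle+O(\eta^2x+\eta^3y).\end{aligned} \tag{9}$$

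**Step 3: the means.** Recall that $\bar\mu_t$ depends only on the actions before time $t$. Fix $t$ and those actions. Multiply (9) by $s_{a_t}$ and average uniformly over $a_t,\dots,a_3$.

In the first sum, terms with an earlier index vanish on averaging over $a_t$. Terms with a later index vanish on averaging over their own action. The remaining term is $\eta U_e\bar\mu_t$. Therefore $|U_e\bar\mu_t|\lesssim\zeta/\eta+\eta(x+y)$ for every $e$.

Apply Definition 2 with $\Gamma=0$ and $G=[\bar\mu_t,0,\dots,0]$. This gives $\gamma x\lesssim\zeta/\eta+\eta(x+y)$. For $K$ large enough, $\eta\le\gamma^2/K$ lets us absorb the term $\eta x$ into the left side. Since $\eta\le\gamma$,

$$x\lesssim\frac\zeta{\eta^2}+\frac{\eta y}\gamma. \tag{10}$$

**Step 4: the covariances.** Fix $t>u$. Multiply (9) by $s_{a_t}s_{a_u}^\top$ and average over all $\mathbf a\in[k]^3$. As in Step 3, the first sum leaves only $\eta^2U_eG$, where

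$$G=\frac1{\eta k^3}\sum_{\mathbf a}\bar\mu_t(\mathbf a)s_{a_u}^\top.$$

This matrix does not depend on $e$. In the other two sums, any term that does not involve both $a_t$ and $a_u$ averages to zero. They leave only $\eta^2U_e\bar S_{tu}U_e^\top$. Hence, for every $e$,

$$\|U_eG+U_e\bar S_{tu}U_e^\top\|\lesssim\frac\zeta{\eta^2}+x+\eta y.$$

Pair diversity and (10) give $\gamma y\lesssim\zeta/\eta^2+\eta y/\gamma$. For $K$ large enough, $\eta\le\gamma^2/K$ lets us absorb the last term. So $y\lesssim\zeta/(\gamma\eta^2)$, and (8) completes the proof. □

### A.4 PROOF OF THEOREM 4

A *covering* is a family of $r$-element subsets of $[d]$, called blocks, such that every pair of points lies in some block. From an ordered block $(i_1,\dots,i_r)$ and a choice of signs, form the matrix $U$ whose $p$-th row is plus or minus the $i_p$-th standard basis vector. Then $\|U\|=1$.

For a family of such matrices, let $\zeta=\max_e\|U_eG+U_e\Gamma U_e^\top\|$. To obtain margin $1/(2d)$, it suffices to bound every entry of $G$ and $\Gamma$ by $2\zeta$.

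**One environment per block.** Suppose that $d>2r(r-1)$. In any covering, each point then lies in at least $(d-1)/(r-1)\ge2r$ blocks. In the bipartite incidence graph of points and blocks, split each point into two copies of degree exactly $r$ and, if needed, further copies of degree at most $r$.

By König's theorem, a bipartite graph of maximum degree $r$ has a proper edge coloring with $r$ colors. Use the colors to order each block. Give the sign $-$ to the edges at the second copy of each point, and $+$ to all other edges. Every point $i$ now occupies every position $p$ with both signs.

The corresponding diagonal entries of $U_eG+U_e\Gamma U_e^\top$ are $\Gamma_{ii}+G_{ip}$ and $\Gamma_{ii}-G_{ip}$. Hence $|G_{ip}|\le\zeta$ and $|\Gamma_{ii}|\le\zeta$. For $i\ne i'$, some block contains both points, say in positions $p$ and $p'$. Its $(p,p')$ entry is $\pm G_{ip'}\pm\Gamma_{ii'}$, so $|\Gamma_{ii'}|\le2\zeta$.

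For case 1, use all $\binom d2$ pairs as blocks.

For case 2, use the theorem of Wilson (1975). It states that, for fixed $r$ and all large $d$ satisfying the two divisibility conditions, there is a covering with each pair in exactly one block. Such a covering has $\binom d2/\binom r2=E^\dagger$ blocks.

For case 3, apply Wilson's theorem to the least $d'\ge d$ with $d'\equiv1\pmod{r(r-1)}$. Delete the extra points and refill the blocks arbitrarily. For large $d$, the number of blocks is at most $E^\dagger+d+d'\le E^\dagger+3d$.

**Two environments per block.** For any covering, use both $U$ and $-U$ for each block. Adding and subtracting the two matrices $\pm UG+U\Gamma U^\top$ gives $\|UG\|\le\zeta$ and $\|U\Gamma U^\top\|\le\zeta$. This bounds every entry of $G$ and $\Gamma$.

For case 4, divide $[d]$ into $\lceil d/\lfloor r/2\rfloor\rceil\le4d/r$ groups of size at most $\lfloor r/2\rfloor$. Take the union of each two groups, padded to size $r$, as a block. This uses at most $16d^2/r^2\le16E^\dagger$ environments.

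**Sample size.** Set $\gamma=1/(2d)$ and $\eta=\gamma^2/K$. By Proposition 2, error $\epsilon$ is reached with $N=O(K^6d^{10}\epsilon^{-2}\log d)$ trajectories per environment. In all four cases $E=O(d^2)$, and the total number of time steps is $3EN$. □
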